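# Bounds on the Word Length of Exactly Normalized Log-Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution $\boldsymbol t$ on $n$ symbols is to be approximated by a vector $\boldsymbol p$ whose entries are integer powers of a fixed base. Let $\varepsilon\to0$ and $\log n=\varepsilon^{-o(1)}$. If $\boldsymbol p$ need not sum to one, worst-case variational distance $\varepsilon$ takes $(1+o(1))\log_2(1/\varepsilon)$ bits per entry. We show that exact normalization multiplies this number by at least $197/168-o(1)$, whatever the base. We construct bases attaining the factor $5/4+o(1)$ when $n$ also grows faster than every power of $1/\varepsilon$. Under the Lindelöf hypothesis, $5/4$ is optimal. With unlimited word length and the best base for each $n$, the worst-case error is $n^{-\Theta(1)}$, both in variational distance and in $\mathbb D(\boldsymbol t\Vert\boldsymbol p)$.

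## I. Introduction

This paper studies probabilistic models stored in the logarithmic domain. A target distribution $\boldsymbol t=(t_1,\dots,t_n)$, $n\ge2$, is replaced by $\boldsymbol p$ with

$$p_i=\beta^{-c_i},\qquad c_i\in\{0,\dots,L\},\qquad \sum_{i=1}^n p_i=1.\tag{1}$$

The base $\beta>1$ is fixed before the target is known, and the *word length* is $\log_2(L+1)$ bits. The error is measured by

$$\Vert\boldsymbol p-\boldsymbol t\Vert_1=\sum_i|p_i-t_i|\qquad\text{or}\qquad\mathbb D(\boldsymbol t\Vert\boldsymbol p)=\sum_it_i\log\frac{t_i}{p_i}.$$

Geiger and Böcherer [1] showed that on the linear grid $p_i=c_i/M$, a greedy algorithm finds the best normalized approximation. Motivated by reduced-precision Bayesian networks [2], they closed by posing problem (1) with $\beta=e^{1/M}$, and noted that $\beta=2$ leads to Huffman coding.

On the linear grid, the worst-case divergence is now known to be $\log\frac M{M-n+1}$ [3], [4]. Adler, Tang, and Polyanskiy [5] treated nonlinear grids, but they divide the quantized vector by its sum, which moves it off the grid. Handelman [6] showed that (1) is solvable for some $n$ and $L$ if $\beta$ is an algebraic integer whose other conjugates are smaller in modulus and are not positive reals. His theorem does not say how well the solutions cover the simplex. Smith [7] constructed algebraic integers with prescribed conjugates by rounding real polynomials in weighted norms, which is the closest precedent for our construction. We know of no published bound on the word length in (1) beyond counting.

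In Sec. II we relate the approximation error to the conjugates of $\beta$. In Sec. III we show that normalization costs a fixed fraction of the word length. For large alphabets, we determine this fraction up to a term that vanishes under the Lindelöf hypothesis. Sec. IV lists what remains open.

## II. Normalization and the Conjugates of the Base

Let $\mathcal P(n,\beta,L)$ be the set of solutions of (1), where $L=\infty$ is allowed. Define

$$e^{\rm vd}(n,\beta,L):=\sup_{\boldsymbol t}\ \inf_{\boldsymbol p\in\mathcal P(n,\beta,L)}\Vert\boldsymbol p-\boldsymbol t\Vert_1,$$

and define $e^{\rm id}$ likewise with $\mathbb D(\boldsymbol t\Vert\boldsymbol p)$. Targets may have zero entries; by continuity this does not affect $e^{\rm vd}$. Let $L^*(n,\varepsilon)$ be the least $L$ for which some base has $e^{\rm vd}\le\varepsilon$, or $\infty$ if there is none. We write $X\ll Y$ for $X=O(Y)$.

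**Example 1.** Suppose only $\sum_ip_i\le1$ is required. Rounding $(1-\varepsilon/4)t_i+\varepsilon/(4n)$ down to a power of $\beta=e^{\varepsilon/2}$ gives variational distance at most $\varepsilon$ with $L=\lceil2\varepsilon^{-1}\log(4n/\varepsilon)\rceil$. Conversely, approximating $t_1$ alone takes $1/(2\varepsilon)$ values.

Equality in (1) is a polynomial equation for $\beta$, so it also holds for each algebraic conjugate $\alpha$ of $\beta$. Put $T:=1/\log\beta$ and write $\alpha=\beta^s$, where $s=\sigma+\mathrm i\tau$ and $-\pi T<\tau\le\pi T$. Then

$$\sum_ip_i^s=1\qquad\text{for every }\boldsymbol p\in\mathcal P(n,\beta,\infty).\tag{2}$$

In particular, $\sigma\le1$.

**Example 2.** The base $e^{1/M}$ is transcendental and admits no solution. For $\beta=2^{1/M}$, applying (2) to $\alpha=\beta e^{2\pi\mathrm i/M}$ forces $M\mid c_i$ for all $i$. Refining the dyadic grid in this way gains nothing.

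For an integer $\ell$, *strip* $\ell$ consists of the conjugates with $\ell-\frac12<\tau\le\ell+\frac12$ and $\sigma\ge-4$. The Mahler measure $\mathrm M(f)$ is the geometric mean of $|f|$ on the unit circle. For the minimal polynomial of an algebraic integer $\beta$, it equals $\mathrm M(\beta):=\prod_\alpha\max(1,|\alpha|)$.

**Lemma 1.** *Let $T\ge1$ and $L<\infty$, and let $\mathcal P(n,\beta,L)$ contain a vector with entries at most $0.9$.*

1. *The base is an algebraic integer of degree at most $L$, with $\mathrm M(\beta)\le n+1$ and $T\le2L$.*
2. *Each strip contains $O(L/T+\log n)$ conjugates, of which $O(\log n)$ have $\sigma\ge\frac12$.*
3. *For every integer $K$ and all complex weights $b_\alpha$ on the conjugates with $\sigma\ge-4$,*

$$\sum_{k=K}^{K+\lceil T\rceil}\Big|\sum_\alpha b_\alpha\alpha^k\Big|^2\ll T\sum_\ell\Big(\sum_{\alpha\in\text{strip }\ell}|b_\alpha\alpha^K|\Big)^2.\tag{3}$$

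*Proof:* See Appendix A.

**Lemma 2.** *Let $L<\infty$ and $e^{\rm vd}(n,\beta,L)\le\varepsilon$, with $\varepsilon$ below an absolute constant. Then $T\ge1/\varepsilon$, and no conjugate $\alpha\ne\beta$ satisfies*

$$\sigma\ge0\quad\text{and}\quad|\tau|\le S:=\frac1{\varepsilon\log(1/\varepsilon)}.$$

*Proof:* See Appendix B.

## III. Word Length and Alphabet Size: Bounds

Let $\mu$ be the infimum of the exponents $a$ with $\zeta(\frac12+\mathrm iv)\ll(1+|v|)^a$. Bourgain [8] proved $\mu\le13/84$. The Lindelöf hypothesis states that $\mu=0$.

**Proposition 1** (Lower Bound). *If $\varepsilon\to0$ and $\log n=\varepsilon^{-o(1)}$, then*

$$L^*(n,\varepsilon)\ge\varepsilon^{-5/4+\mu/2+o(1)}\ge\varepsilon^{-197/168+o(1)}.$$

*Proof:* See Appendix C.

**Proposition 2** (Construction). *For every $\delta\in(0,1/20]$ there is a constant $C$ with the following property. For every integer $T\ge C$, some base $\beta$ satisfies*

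$$e^{\rm vd}(n,\beta,L),\ e^{\rm id}(n,\beta,L)\le CT^{\delta-1}$$

*for all $L\ge T^{5/4+4\delta}$ and all $n$ with $T^C\le n\le\exp(T^{1/4})$.*

*Proof:* See Appendix D.

Suppose that $\log n=\varepsilon^{-o(1)}$ and $\log n/\log(1/\varepsilon)\to\infty$. Since $\delta$ is arbitrary, the two propositions give

$$\frac54-\frac\mu2-o(1)\le\frac{\log L^*(n,\varepsilon)}{\log(1/\varepsilon)}\le\frac54+o(1).\tag{4}$$

In this range, normalization therefore adds between 17% and 25% to the word length of Example 1. Under the Lindelöf hypothesis it adds 25%.

Informally, the exponent arises as follows. The minimal polynomial of $\beta$ has an Euler product with integer exponents. Their partial sums obey an explicit formula, in which the conjugates play the part of zeta zeros. Consider a window on which the main term grows by about $\varepsilon^{-1/2}$. By Lemma 2, the conjugates outside the unit circle oscillate too fast to turn that smooth term into an integer staircase. Those inside can do so only if there are about $\varepsilon^{-1/4}$ per strip, and Lemma 1 then forces $L\gtrsim\varepsilon^{-5/4}$.

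The polynomial lower bound on $n$ in Proposition 2 cannot be dropped.

**Proposition 3** (Alphabet Size). *For all $n\ge2$ and $\beta>1$, we have $e^{\rm vd}(n,\beta,\infty)\gg(n\log n)^{-3}$. Consequently, as $n\to\infty$,*

$$\inf_\beta e^{\rm vd}(n,\beta,\infty)=n^{-\Theta(1)},\qquad\inf_\beta e^{\rm id}(n,\beta,\infty)=n^{-\Theta(1)}.$$

*Proof:* See Appendix E.

## IV. Outlook

We have not closed the gap in (4) unconditionally. The zeta function enters only through estimate (7) below.

For $\mathbb D(\boldsymbol t\Vert\boldsymbol p)$, Proposition 2 gives the same upper bound $5/4$, but we have no lower bound above $1$. The exponents in Proposition 3 also remain undetermined. Finally, our bases come from probabilistic and lattice arguments, and the constant $C$ is large. We do not claim an efficient algorithm.

## Appendix

### A. Proof of Lemma 1

Let $\boldsymbol p$ be the given vector. Multiplying (1) by $\beta^{\max c_i}$ gives a monic integer polynomial of degree at most $L$ that vanishes at $\beta$. It is bounded by $n+1$ on the unit circle. Since some $p_i\le\frac12$, we also have $L/T\ge\log2$. This proves part 1.

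The function $\Phi(s)=1-\sum_ip_i^s$ satisfies $|\Phi(2+\mathrm i\ell)|\ge0.1$. On the discs of radii $2$ and $12$ about $2+\mathrm i\ell$, it is bounded by $n+1$ and $1+ne^{10L/T}$, respectively. Jensen's formula bounds its zeros in the concentric discs of radii $1.6$ and $6.1$. This proves part 2.

For part 3, put $j=k-K+\lceil T\rceil$. Sum over all $j\ge0$ with weights $(j+1)\beta^{-3j}$, which are $\gg T$ on the range in (3). After expanding the square, the pair $\alpha,\alpha'$ receives the factor

$$|1-\alpha\bar\alpha'\beta^{-3}|^{-2}\ll\frac{T^2}{(1+\operatorname{dist}(\tau-\tau',2\pi T\mathbb Z))^2}.$$

Since $|\alpha|^{-\lceil T\rceil}\ll1$, grouping by strips and using $2uv\le u^2+v^2$ gives (3). ∎

### B. Proof of Lemma 2

The target $(1,0,\dots,0)$ gives $2(1-1/\beta)\le\varepsilon$, hence $T\ge1/\varepsilon$.

Let $s\ne1$ satisfy (2), with $0\le\sigma\le1$ and $|\tau|\le S$. All estimates below are uniform in $n$ as $\varepsilon\to0$. For $y>0$ we have $|y^s-1|\le(4+2|s|)|y-1|$, as one sees by treating $y\ge\frac12$ and $y<\frac12$ separately. If $\boldsymbol p$ approximates the uniform distribution, then

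$$|n^{s-1}-1|=\Big|\frac1n\sum_i\big((np_i)^s-1\big)\Big|\ll S\varepsilon.$$

Thus $(1-\sigma)\log n\ll1/\log(1/\varepsilon)$, so $\sigma=1-o(1)$ and $(n/\varepsilon)^{1-\sigma}\ll1$. Any target $\boldsymbol t$ and its approximation $\boldsymbol q$ now satisfy

$$\Big|\sum_it_i^s-1\Big|\le\frac{|s|}\sigma\sum_i|t_i-q_i|^\sigma\ll Sn^{1-\sigma}\varepsilon^\sigma=o(1).$$

Averaging over the targets $(u,1-u,0,\dots,0)$ gives $2/(s+1)=1+o(1)$, so $s=1+o(1)$. Targets uniform on $k\le n$ symbols show that each $(1-s)\log k$ is within $o(1)$ of $2\pi\mathrm i\mathbb Z$. These numbers start at $0$ and move in steps of size $o(1)$. Hence $(1-s)\log n=o(1)$.

Taylor's formula gives

$$0=\sum_ip_i^s-1=(1-s)\sum_ip_i\log\frac1{p_i}+O\Big(|1-s|^2\sum_ip_i^\sigma\log^2p_i\Big).$$

The first sum on the right is $\gg\log n$, because the entries below $1.5/n$ carry mass $1-o(1)$. The second is $\ll\log^2n$, by splitting at $p_i=n^{-4}$. Therefore $|1-s|\log n\gg1$, a contradiction. ∎

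### C. Proof of Proposition 1

Put $\operatorname{Tr}_j:=\sum_\alpha\alpha^j$. The next lemma uses the energy method of quantitative equidistribution; compare [9].

**Lemma 3.** *In the setting of Lemma 1, $\sum_{j\ge1}\operatorname{Tr}_j^2e^{-6j/T}/j\ll L\log(nL)$.*

*Proof:* Let $d\le L$ be the degree of $\beta$. Place a uniform probability measure on the circle of radius $1/L$ about each conjugate, and subtract $d$ times the uniform probability measure on the unit circle. Call the result $\nu$. The discriminant of $\beta$ is a nonzero integer, so by subharmonicity the pairs of distinct conjugates contribute at most zero to the logarithmic energy. Thus

$$\iint\log\frac1{|z-w|}\,d\nu\,d\nu\le d\log L+2d\big(\log\mathrm M(\beta)+d/L\big)\ll L\log(nL).$$

The support of $\nu$ lies in $|z|\le R:=e^{3/T}$. Consider a finite sum $2\sum_{j\geq1}c_j\cos(j\theta)\,d\theta/2\pi$ as a measure on $|z|=R$. Its energy is $\sum c_j^2/j$, and its mutual energy with $\nu$ is $\sum c_j\operatorname{Tr}_jR^{-j}/j$. Logarithmic energy is positive semidefinite on measures of total mass zero, so Cauchy–Schwarz proves the claim. ∎

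*Proof of Proposition 1:* Suppose the bound fails. Then there are a fixed $\gamma\in(0,0.01)$ and a sequence $\varepsilon\to0$ along which error $\varepsilon$ is attained with

$$L=\lfloor S^{5/4-\mu/2-2\gamma}\rfloor.$$

Lemmas 1–3 apply, and $S\le T\le2L$. Write $X\lesssim Y$ for $X\le S^{o(1)}Y$, and set

$$Q=S^{1/2-\gamma},\quad B=\frac LT,\quad J=\frac{LS^{\gamma/4}}Q,\quad K_0=\Big\lfloor\frac\gamma{48}T\log S\Big\rfloor,\quad\mathcal E=LS^{\gamma/8}.$$

Then $Q\le J\le K_0$, and

$$B^2\le QS^{-3\gamma},\qquad Q^{2\mu}J\mathcal E\le TQ^2S^{-5\gamma/8}.\tag{5}$$

Every series in $1+z\mathbb Z[[z]]$ can be written as $\prod_k(1-z^k)^{a_k}$ with integers $a_k$. Doing so for $\prod_\alpha(1-\alpha z)$ gives $\operatorname{Tr}_j=\sum_{k\mid j}ka_k$. Möbius inversion, Cauchy–Schwarz, the divisor bound, and Lemma 3 yield

$$\sum_{k\le K_0}ka_k^2\lesssim\sum_{k\le K_0}\frac1k\sum_{j\mid k}\operatorname{Tr}_j^2\lesssim\mathcal E.\tag{6}$$

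With $H(v):=\sum_{1\le i\le v}1/i$, define

$$\Pi(y):=\sum_{j\le y}\frac{\operatorname{Tr}_j}j=\sum_ka_kH(y/k)=\Pi_1(y)+\Pi_2(y)+\Pi_3(y),$$

where the three parts collect $k\le J$, $J<k\le K_0$, and $k>K_0$.

Let $A=\sum_{k\le J}a_k$. Take $K=\lceil T\log Q\rceil$ if $A\ge5Q$, and $K=\lceil T\log10Q\rceil$ otherwise. On the window $I=[K,K+\lceil T\rceil]$, the function $(\beta^y-A)/y$ has constant sign and modulus of order $\Theta:=(Q+|A|)/K$. Since $K/K_0$ is bounded, $\Pi_3(I)\subset\frac1q\mathbb Z$ for an integer $q$ depending only on $\gamma$.

Call a function on $I$ *minor* if it equals $f_1+f_2+f_3$, where

- $f_1$ is absolutely continuous and $f_1'$ has root mean square $o(Q/K)$;
- $f_2$ has root mean square $o(1)$;
- $f_3$ is a step function of total variation $o(QT/K)$.

Since $K/T\asymp\log S$, it suffices below to save any fixed power of $S$.

*Step 1: $\Pi(y)-\int_K^y\beta^v\,dv/v$ is minor.* Up to a constant, $\Pi(y)=\sum_\alpha\sum_{K<k\le y}\alpha^k/k$. The term $\alpha=\beta$ differs from the integral by $O(Q/K)=o(1)$. The conjugates with $\sigma<-4$ contribute $O(LQ^{-4})=o(1)$.

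Among the other conjugates, those with $|\tau|\le Q$ have $\sigma<0$ by Lemma 2. By Lemma 1 and (5), their sum $\sum\alpha^k$ has mean square $\lesssim QB^2\le Q^2S^{-3\gamma}$. The linear interpolant of their contribution is therefore of type $f_1$. The interpolation error is of type $f_2$.

For those with $|\tau|>Q$, put $w_k=\sum_\alpha\alpha^{k+1}/(\alpha-1)$ and note that $|\alpha-1|\gg|\tau|/T$. Within one strip, the sum of $|\alpha|^K$ is $\lesssim B$ over $\sigma<0$, and $\lesssim B\sqrt Q+Q\ll Q$ over $\sigma\ge0$. The latter conjugates occur only for $|\tau|>S$. By (3), the mean square of $w_k/T$ is

$$\lesssim\frac{B^2}Q+\frac{Q^2}S\le2S^{-2\gamma}.$$

Summation by parts writes their contribution as

$$\frac{w_{\lfloor y\rfloor}}{\lfloor y\rfloor}-\frac{w_K}K+\sum_{K<k\le y}\frac{w_{k-1}}{k(k-1)},$$

which is a constant plus a function of type $f_2$.

*Step 2: $\Pi_2$ is minor.* Each $H(y/k)$ has variation $O(1)$ on $I$. The $a_k$ are integers, so $|a_k|\le a_k^2$. By (6), the variation of $\Pi_2$ is $\lesssim\mathcal E/J=QS^{-\gamma/8}$.

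*Step 3: $\Pi_1-A\log y$ is minor.* Let $\gamma_0$ be Euler's constant. For $-1<\Re s<0$,

$$\int_0^\infty(H(v)-\log v-\gamma_0)v^{-s-1}dv=\frac{\zeta(1+s)}s.$$

Indeed, the integral over $[1,\infty)$ equals $\zeta(1+s)/s-1/s^2-\gamma_0/s$ by continuation from $\Re s>0$, and the integral over $(0,1)$ cancels the last two terms. Hence $\Delta(y):=\Pi_1(y)-A(\log y+\gamma_0)$ has Mellin transform

$$\frac{\zeta(1+s)}s\sum_{k\le J}a_kk^{-s}.$$

Invert on $\Re s=-\frac12$, and split $\Delta=\Delta_1+\Delta_2$ according to $|\Im s|\le Q$ or $|\Im s|>Q$. The mean value theorem [10] states that

$$\int_{-U}^U\Big|\sum_{k\le J}c_kk^{-\mathrm iv}\Big|^2dv\ll(U+J)\sum_k|c_k|^2.$$

Apply it on dyadic ranges with $c_k=a_k\sqrt k$. Plancherel's theorem and (6) give

$$\int_0^\infty|y\Delta_1'|^2dy\lesssim Q^{2\mu}J\mathcal E,\qquad\int_0^\infty|\Delta_2|^2dy\lesssim Q^{2\mu-2}J\mathcal E.\tag{7}$$

By (5), $\Delta_1$ is of type $f_1$ and $\Delta_2$ is of type $f_2$.

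*Step 4: The contradiction.* Steps 1–3 show that

$$\Pi_3(y)=\int_K^y\frac{\beta^v-A}v\,dv+f_1+f_2+f_3.$$

The function $u=\Pi_3-f_2$ changes by $\gg T\Theta$ across $I$, and $T\Theta\to\infty$. Let $\Psi$ be an antiderivative of $\operatorname{dist}(\cdot,\frac1q\mathbb Z)$. Since $\Psi(v)=v/(4q)+O(1)$, the function $\Psi(u)$ also changes by $\gg T\Theta$.

On the other hand, $\Psi'(u)\le|f_2|$. So the change of $\Psi(u)$ is at most $\int_I|u'||f_2|$ plus the variation of $f_3$. By Cauchy–Schwarz this is $o(T\Theta)$, a contradiction. ∎

### D. Proof of Proposition 2

The construction combines coefficientwise rounding of power series [11], random generalized primes [12], the noise shaping of sigma-delta modulation [13], and rounding in weighted norms [7].

In this appendix $T$ is a large integer, and constants may depend on $\delta$. Set

$$m=\lceil10/\delta\rceil,\quad D=\lceil T^{5/4+3\delta}\rceil,\quad r=\lceil T^\delta\rceil,\quad\beta_0=1+\frac1T,\quad x_1=\beta_0^{\delta-1}.$$

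For $f=\sum f_kz^k$, write $|f|_\rho=\sum|f_k|\rho^k$ and $f^*(z)=f(1/z)$. The norms $\Vert f\Vert_2$ and $\Vert f\Vert_\infty$ refer to the unit circle with its uniform probability measure. We write $f\succeq0$ if all coefficients are nonnegative, and $b_w=(1+z+\dots+z^{w-1})/w$. A number is *negligible* if it is $O(T^{-A})$ for every $A$. A polynomial $f$ is negligible if $|f|_1$ is.

Our first lemma uses three known facts.

- *Strong Szegő theorem* [14, Ch. 6]. For a real polynomial $g$ with $g(0)=0$, the Toeplitz determinants of $|e^g|^2$ increase to $\exp\sum jg_j^2$.
- *Dobrowolski's theorem* [15]. An irreducible integer polynomial of degree at most $D$, which up to sign is neither $z$ nor cyclotomic, has $\log\mathrm M\gg(\log\log D/\log D)^3$.
- *Submodularity* [16]. Let $\det W$ be the covolume of the lattice points in a rational subspace $W$. Then $\det(W\cap W')\det(W+W')\le\det W\det W'$.

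**Lemma 4.** *Let $g$ be a real polynomial with $g(0)=0$. Assume that*

1. *$\mathcal E:=\sum jg_j^2\le D/\log^4D$;*
2. *some real polynomial $V$ of degree below $D$ has $\Vert Ve^g-1\Vert_\infty\le\frac12$;*
3. *the mean of $g$ over the roots of any cyclotomic polynomial of degree at most $D$ is at most $\log T$.*

*Then, for $M\ge3D$ and every real polynomial $f$ of degree below $M$, some integer polynomial $\tilde f$ of degree below $M$ satisfies $\Vert(f-\tilde f)e^g\Vert_2\le2MT$.*

*Proof:* Give the lattice $\mathbb Z[z]$ the norm $\Vert fe^g\Vert_2$. For rational subspaces $W\subset\mathbb R[z]_{<M}$, put

$$\psi(W)=\log\det W-\dim W\cdot\log4T.$$

By submodularity, $\psi$ has a largest minimizer $W_M$. Also

$$\psi(W_M+W_{M+1})\le\psi(W_{M+1})+\psi(W_M)-\psi(W_M\cap W_{M+1})\le\psi(W_{M+1}),$$

so $W_M\subset W_{M+1}$. Multiplication by $z$ is an isometry, so likewise $zW_M\subset W_{M+1}$.

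Every $\det W$ is at least $1$: choose a lattice basis with distinct lowest degrees, and note that multiplication by $e^g$ preserves lowest coefficients. The whole space has covolume at most $e^{\mathcal E/2}$, by Szegő's theorem. Comparing values of $\psi$, we find that $W_M$ has codimension at most $\mathcal E<D$ and that $\det W_M\le e^{\mathcal E/2}$.

Since $\dim(W+zW)>\dim W$ for $W\ne0$, the codimension is nonincreasing for $M\ge2D$. It therefore agrees at $M$ and $M+1$ for some $2D\le M<3D$. Fix this $M$, and put $W=W_M$ and $s=\dim W\ge D$. Then $(W+zW)/W$ has dimension one. Each successive condition $zf\in W$, $z^2f\in W,\dots$ thus removes at most one dimension from $W$. It follows that $W=R\cdot\mathbb R[z]_{<s}$ for a primitive integer polynomial $R$.

The Gram–Schmidt lengths of $R,zR,z^2R,\dots$ are nonincreasing, and they are at least $\mathrm M(R)$ by Jensen's inequality. The first $s$ have product $\det W$. So $\mathrm M(R)$ and the next length are at most $\exp(\log^{-4}D)$. Adjoining $R/z$ or $z^sR$ to $W$ would lower $\psi$, so neither lies in $\mathbb R[z]_{<M}$. Hence $R(0)\ne0$ and $d:=\deg R=M-s$. By Dobrowolski's theorem, $\pm R$ is a product of cyclotomic polynomials.

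By assumptions 2 and 3, multiplication by $V$ on $\mathbb R[z]/(R)$ has determinant of modulus at least $(2T)^{-d}$. The polynomials $z^jV$, $j<d$, have degree below $M$ and norm at most $3/2$. By Hadamard's inequality, the quotient lattice modulo $W$ has covolume at most $(3T)^d$. So the whole space minimizes $\psi$. The same then holds for all larger $M$.

Consequently, every quotient lattice of rank $j$ has covolume at most $(4T)^j$. We finish as in [17]. Minkowski's theorem, applied to successive quotients, yields a basis with Gram–Schmidt lengths at most $4T\sqrt M$. Rounding one coordinate at a time gives error at most $2MT$. ∎

**Lemma 5.** *There are real polynomials $g,h$ such that*

1. *$g$ and $-g$ satisfy the assumptions of Lemma 4;*
2. *$\deg g\ll T\log T$, $\Vert g\Vert_\infty\ll T^{1/4+2\delta}$, and $g\equiv\log T\bmod(1-z)^m$;*
3. *$\deg h<D$, $z^T\mid h$, all $|h_k|\le1$, and $h=o(1)$ on $|z|\le x_1$;*
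4. *for $a:=(1-\beta_0z)(1+(1-z)^mh)$, the coefficients of $ae^g$ below degree $D$ are integers.*

*Proof:* Put $u_k=\beta_0^k/k$ and

$$K_1=\lfloor(\tfrac14+2\delta)T\log T\rfloor,\quad K_2=\lfloor(\tfrac12+\delta)T\log T\rfloor,\quad w=\lceil T^{1/4+\delta}\rceil.$$

Let $Y=\sum_{K_1<k\le K_2}y_kz^k$, where the $y_k$ are independent Bernoulli variables with means $u_k\le T^{-1/2+\delta}$. With $\phi=1-(1-b_w)^m$, define

$$g=(1-z^{K_2})^m\Big(\sum_{k=1}^{K_2}u_kz^k-\phi Y\Big)+\big(1-(1-z^{K_2+1}b_T)^m\big)\log T.$$

The degree bound, the congruence, and $g(0)=0$ are immediate.

*Norms.* Write $\operatorname{var}f=|(1-z)f|_1$. Then $|\phi|_1\ll1$, $\Vert\phi\Vert_2^2\ll1/w$, and $\operatorname{var}\phi\ll1/w$. Moreover, $|(1-\phi)\mathbb EY|_1\ll w\operatorname{var}\mathbb EY\ll1$. Estimating $\sum_{k\le K_1}u_kz^k$ directly, we get

$$|\mathbb Eg|_1\ll T^{1/4+2\delta},\qquad\Vert\mathbb Eg\Vert_2\ll1,\qquad\operatorname{var}\mathbb Eg\ll1.$$

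The variances of the $y_k$ sum to $O(T^{1/2+\delta})$. Bernstein's concentration inequality at $T^4$ equally spaced points gives $\Vert Y-\mathbb EY\Vert_\infty\ll T^{1/4+\delta/2}\log T$ with probability $1-o(1)$. This proves part 2, and

$$\sum jg_j^2\le\deg g\cdot\Vert g\Vert_2^2\ll T^{5/4}\log^3T.$$

Cauchy's estimate on $|z|=e^{1/\deg g}$ gives

$$|(e^{\pm g})_k|\le\exp\big(3\Vert g\Vert_\infty-k/\deg g\big).\tag{8}$$

Since $D/\deg g\gg T^{1/4+3\delta}/\log T$, the tails from degree $D$ on are negligible, even after multiplication by $e^{\Vert g\Vert_\infty}$. So Taylor polynomials satisfy assumption 2 of Lemma 4.

*Roots of unity.* Put $s_k(f)=\sum_{j:\,k\mid j}f_j-f(1)/k$. Summation by parts gives $|s_k(f)|\le\operatorname{var}f$. Thus $s_k(g)$ has mean $O(1)$. Its random part is a sum of independent terms of size $O(1/w)$, with total variance $O(T^{-\delta})$. By Bernstein's inequality, with probability $1-o(1)$ we have $s_k(g)=O(1)$ for all $k\le T^2$. For larger $k$, $s_k(g)=-(\log T)/k$.

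For $k\ge2$, Möbius inversion now bounds the modulus of the mean of $g$ over the primitive $k$-th roots of unity by

$$O\Big(\frac1{\varphi(k)}\sum_{j\mid k}j\Big)=O\big((\log\log3k)^2\big).$$

This is $o(\log T)$ when $\varphi(k)\le D$. Together with $g(1)=\log T$, it proves part 1.

*Choice of $h$.* The $k$-th coefficient of $ae^g$ is $h_k$ plus a quantity determined by $Y$ and $h_0,\dots,h_{k-1}$. For $k=0,\dots,D-1$, choose $h_k$ to round this quantity randomly to an adjacent integer, with conditional mean zero. Take $h_k=0$ if it is already an integer. This gives part 4 and $|h_k|\le1$.

Write $\phi=1-(1-z)^m\chi$, where $\deg\chi<mw$. Since $2K_1>K_2$, we have $(1-\beta_0z)e^g\equiv1-\phi Y\bmod z^{K_2+1}$. Hence $h_k=0$ for $k\le K_1$, and

$$ae^g\equiv1-Y+(1-z)^m(\chi Y+h)\pmod{z^{K_2+1}}.$$

So $h_k$ can be nonzero only if $k>K_2$, or if $y_j=1$ for some $j\in(k-mw,k]$. The sum of $x_1^{2k}$ over these $k$ depends only on $Y$, and its expectation is

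$$\ll T^{1-(1-\delta)(1+2\delta)}+wT^{-(1-2\delta)(1/4+2\delta)}\ll T^{-0.3\delta}.$$

Fix a $Y$ for which this sum is at most $T^{-\delta/4}$ and the earlier bounds hold. Azuma's inequality at $T^4$ equally spaced points of $|z|=x_1$ then gives part 3 with probability $1-o(1)$. ∎

We next turn the series $ae^g$ into a polynomial. One of its zeros will be $1/\beta$.

**Lemma 6.** *There is an integer polynomial $P$ with $P(0)=1$ and $P(1)=-1$, having a real zero $x$ with $x-1/\beta_0$ negligible, such that the following hold for $\tilde P:=P/(1-z/x)$.*

1. *$\Vert Pe^{-g}\Vert_\infty\le T^7$.*
2. *$\tilde P$ divides a real polynomial $1+\eta$ with $|\eta|_1\le T^8$, $|b_r^m\eta|_1\le1/T$, and $|\eta(z)|\le\frac12$ for $|z|\le x_1$.*
3. *$\tilde P$ divides a real polynomial $\Gamma$ with $\Gamma_k\ge1$ for $0\le k\le\deg\Gamma$ and $\Gamma(1)\le T^{O(1)}$.*

*All three polynomials have degree $O(D\log T)$.*

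*Proof:* Let $\ell_1,\dots,\ell_m$ be the Lagrange basis polynomials for the nodes $1,\dots,m$. Define a linear map $\Lambda$ by

$$\Lambda z^k=z^k\quad(k<D),\qquad\Lambda z^k=\sum_{i=1}^m\ell_i(k/D)z^{iD}\quad(k\ge D).$$

It preserves classes modulo $z^D$ and modulo $(1-z)^m$. Put $U=\Lambda e^g$ and $V=\Lambda e^{-g}$. By (8), $Ue^{-g}-1$ and $Ve^g-1$ are negligible on the closed unit disc. Set

$$b=b_{mD}^m,\quad M_1=\lceil8D\log T\rceil,\quad M_2=\lceil D\log(D^mT^{-m/8})\rceil,\quad N=T^{-3}z^{M_1}b,$$

and

$$P=U(a-N+\Lambda N)+z^D(z-1)^m\big(E-T^5z^{M_2}U^*\big),\tag{9}$$

where $E$ is chosen as follows. The first summand is congruent to $ae^g$ modulo $z^D$, and to $T-(T+1)z$ modulo $(1-z)^m$. These moduli are comaximal in $\mathbb Z[z]$. So the first summand is an integer polynomial of degree below $D+m$ plus a real multiple of $z^D(z-1)^m$. Lemma 4 for $-g$ gives a real $E$ with $\deg E\le M_2$ and $\Vert Ee^{-g}\Vert_2\le T^3$ that makes $P$ integral. The congruences give $P(0)=1$ and $P(1)=-1$.

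*Parts 1 and 2.* Cauchy–Schwarz gives $|UV^*|_1\ll\sqrt D$ and $|EV|_1,|EV^*|_1\le T^4$. Up to a negligible polynomial,

$$PV=a-N+\Lambda N+(z-1)^mF,\qquad z^D\mid F,\quad|F|_1\le T^6.$$

This proves part 1. On $|z|\le x_1$, all terms other than $a$ are negligible and $V\ne0$. The sign change of $a$ at $1/\beta_0$ therefore gives the zero $x$.

Define $\mathcal Df=(f-f(x))/(1-z/x)$. Then

$$\mathcal Dz^k=-\sum_{j<k}x^{k-j}z^j,\quad|\mathcal Df|_1\le2T|f|_1,\quad\mathcal D(f_1f_2)=f_1\mathcal Df_2+f_2(x)\mathcal Df_1.$$

If $z^D\mid f$ and $|f|_1\le T^{O(1)}$, then $f(x)$ and the part of $\mathcal Df$ below degree $D/2$ are negligible. Define $1+\eta=\tilde PV=\mathcal D(PV)$. Up to a negligible polynomial,

$$\eta=(1-z)^mh+(z-1)^m\mathcal DF-\mathcal DN+\mathcal D\Lambda N.\tag{10}$$

The last two terms have $|\cdot|_1\ll T^{-2}\log^mT$, and $|b_r^m(1-z)^m|_1\ll r^{-m}\le T^{-10}$. Together with Lemma 5, this proves part 2.

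*Part 3.* Let $\rho=e^{1/D}$, so that $\rho^{M_1}\asymp T^8$ and $\rho^{M_2}\asymp D^mT^{-m/8}$. Consider the following two multiples of $\tilde P$, the second a Laurent polynomial:

$$G_1=b(1+\eta),\qquad G_2=-PV^*b^*.$$

We first show that every initial sum $\sum_{j\le k}(G_1)_j\rho^j$, $k\ge0$, is $\gg D^{-m}$. Use (10).

- The term $b$ contributes $\gg\min(1,(k+1)/D)^m$.
- The term $b(1-z)^mh$ vanishes below degree $T$ and has $|\cdot|_\rho\ll D^{1-m}=o((T/D)^m)$.
- The term $-b\mathcal DN$ has nonnegative coefficients.
- The two remaining terms are negligible below degree $D/2$ and have $|\cdot|_\rho\ll T^{-1}+D^{-m}T^7\rho^{M_2}=o(1)$.

Next we show that every tail sum $\sum_{j\ge k}(G_2)_j\rho^j$, for $k\le M_3:=M_2+D+m$, is $\gg T^{5-m/8}$. By (9),

$$\begin{aligned}G_2={}&(mD)^{-m}z^{D+m}(1-z^{-mD})^m\big(T^5z^{M_2}U^*V^*-EV^*\big)\\&+Nb^*-UV^*(a+\Lambda N)b^*+(UV^*-1)Nb^*.\end{aligned}$$

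The first term equals $(mD)^{-m}T^5z^{M_3}(1+f)$, where $f$ is a polynomial in $1/z$ with $|f|_\rho\le(1+e^{-m})^m(1+2/T)-1\le\frac12$. Its tail sums are thus $\gg T^{5-m/8}$. The other terms have degree below $M_3$.

The second term has nonnegative coefficients, lies in degrees $M_1+O(D)$, and has value $\asymp T^5$ at $\rho$. The third lies in degrees $O(D)$ and has $|\cdot|_\rho\ll D^{3/2}\le T^3$. Together, these two have nonnegative tail sums.

For the fourth term, note that $|e^{g-\bar g}-1|\le2|g-\log T|$ on the unit circle. Applying Bernstein's derivative inequality $m$ times gives $\Vert(g-\log T)/(1-z)^m\Vert_\infty\ll T(\deg g)^m$. Hence

$$\Vert(UV^*-1)b\Vert_\infty\ll T^{1-m/4}.$$

The fourth term therefore has $|\cdot|_\rho\ll T^{7-m/4}=o(T^{5-m/8})$, which proves the claim.

Finally, multiply $G_2$ by a power of $z$ so that its lowest degree is $\deg G_1+1$, and form

$$\frac{G_1(z)/G_1(\rho)-G_2(z)/G_2(\rho)}{1-z/\rho}.$$

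This polynomial is a multiple of $\tilde P$, because $G_1(\rho)>0$ implies $\tilde P(\rho)\ne0$. Its $k$-th coefficient is $\rho^{-k}$ times a normalized initial sum of $G_1$ or a normalized tail sum of $G_2$. All its coefficients thus lie between $T^{-O(1)}$ and $T^{O(1)}$. Rescaling gives $\Gamma$. ∎

*Proof of Proposition 2:* Take $\beta=1/x$, and fix a target $\boldsymbol t$. We construct the histogram $\sum_iz^{c_i}$ of its approximation.

Choose a constant integer $A_1\ge0$ with $\Gamma(1)\le T^{A_1}$. Put $A=A_1+7$ and $\kappa=b_r^{mA}$, and replace $\eta$ by $-(-\eta)^A$. Then $\tilde P$ still divides $1+\eta$, and

$$|\kappa\eta|_1\le T^{-A},\qquad|\eta|_1\le T^{O(1)},\qquad|(1+\eta)^{\pm1}|_x\ll T.$$

The last bound is Cauchy's estimate on $|z|=x_1$. Since $\deg\kappa\ll r$, some coefficient $\kappa_{k_1}$ is at least $1/T$.

*Step 1: Round most symbols.* Reserve the $n'=\lceil n/T^2\rceil$ least likely symbols. Their total mass is at most $2/T^2$. For every other symbol, take the least $c_i$ with

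$$x^{c_i}\le(1-2/T)t_i+1/(nT).$$

Split the symbols sharing an exponent into groups of size $r^{mA}$ and one smaller remainder. In each full group, raise exactly $r^{mA}\kappa_j$ exponents by $j$, for each $j$. Afterwards

$$x^{c_i}\ge t_ie^{-O(r/T)},\qquad c_i\ll T\log n\le D.\tag{11}$$

The resulting histogram is $H_0=\kappa H_1+H_2$, where $H_1,H_2\succeq0$, $H_2(1)\le T^{O(1)}$, and $H_0(x)\le1-1/T$.

Let $K=\lceil A'T\log T\rceil$, with a constant $A'$ fixed below. Put $R=\theta_0z^K\kappa\Gamma$, choosing $\theta_0$ so that $F_0:=1-H_0-R$ vanishes at $x$. Then $T^{-1-A_1}\le\theta_0x^K\le2$, so $R(1)\le T^{O(1)}$. We choose $C$ last, large enough that $n/T^3$ exceeds every quantity bounded by $T^{O(1)}$ in this proof.

*Step 2: Pass to a multiple of $P$.* With $H_3=H_1+\theta_0z^K\Gamma$, we have $\mathcal DF_0=\kappa B_1+B_2$, where

$$B_1=-\mathcal DH_3,\qquad B_2=-\mathcal DH_2-H_3(x)\mathcal D\kappa.$$

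Since $H_3(x)\le2$ and $H_3(1)\le2n$,

$$|B_1|_1\le4Tn,\qquad|B_1|_x\le2\deg H_3\le T^2,\qquad|B_2|_1\le T^{A_2}.$$

Here $A_2\ge0$ does not depend on $A'$. Fix $A'=(A_2+A)/\delta$.

Put $Z=B_2-\kappa\eta B_1$. Split the series $Z/(1+\eta)$ as $Z_1+Z_2$, where $Z_1$ contains the degrees below $K$. Then $F_1:=(1-z/x)(1+\eta)(\kappa B_1+Z_1)$ is a multiple of $P$, and

$$F_2:=F_0-F_1=(1-z/x)\big(Z-(1+\eta)Z_1\big)=(1-z/x)(1+\eta)Z_2$$

is a polynomial divisible by $z^K$. Cauchy's estimate for $B_2/(1+\eta)$ on $|z|=x_1$ gives

$$|Z_2|_x\ll T^{A_2+1-\delta A'}+T|\kappa\eta|_1|B_1|_x\ll T^{3-A}.$$

Also $|Z_1|_1\le x^{-K}|Z_1|_x\le T^{O(1)}$. The two expressions for $F_2$ now give

$$|F_2|_x\ll T^{4-A},\qquad|F_2|_1\ll nT^{1-A}+T^{O(1)}.\tag{12}$$

*Step 3: Restore positivity and the number of symbols.* Choose $L_1\ll D\log T$ exceeding $\deg F_0$, $\deg F_1$, and $K+\deg P+3D$. For $0\le\theta\le n$, set

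$$W=\sum_{k=K}^{L_1}\big(|(F_2)_k|+T^{10}\big)z^k+\theta z^{L_1},$$

$$H=H_0+F_2+\Gamma W+\big[R-W(x)(z/x)^{K+k_1}\Gamma\big].$$

Then $1-H=F_1-\Gamma\big(W-W(x)(z/x)^{K+k_1}\big)$ is a multiple of $P$.

Since $nx^{L_1}$ is negligible, (12) gives $W(x)\ll T^{-3-A_1}$. On the other hand, $\theta_0\kappa_{k_1}x^{K+k_1}\gg T^{-2-A_1}$. The bracket in $H$ therefore has nonnegative coefficients. Hence $H-H_0$ vanishes below degree $K$, and its coefficients are at least $T^{10}$ from degree $K$ to $\deg H=L_1+\deg\Gamma$.

At $\theta=0$, (12) gives $H(1)-H_0(1)\ll nT^{-6}+T^{O(1)}$, which is less than $n'$. Raising $\theta$ to $n$ increases this difference by at least $n/2$. So some $\theta$ gives $H(1)=n$.

*Step 4: Round the histogram.* Write $1-H=PQ$. Since $P(0)=1$ and $P(1)=-1$, the coefficients of $Q$ below degree $K$ are integers, and $Q(1)=n-1$. Therefore

$$Q=Q_0+z^K(1-z)Q_1,$$

where $Q_0$ is integral of degree at most $K$. Round $Q_1$ by Lemma 4, with $M=\deg Q_1+1\ge3D$. By part 1 of Lemma 6, each coefficient of $H$ changes by at most $4MT^8\le T^{10}$. The changes occur only in degrees $K$ to $\deg H$, and they preserve $H(1)$ and $H(x)$.

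We obtain an integer polynomial $\tilde H$ with $\tilde H-H_0\succeq0$, $\tilde H(1)=n$, and $\tilde H(x)=1$. Assign the $n'$ monomials of $\tilde H-H_0$ to the reserved symbols. This solves (1) with exponents $O(D\log T)$, which is below $T^{5/4+4\delta}$. By (11),

$$\Vert\boldsymbol p-\boldsymbol t\Vert_1=2\sum_i(t_i-p_i)^+\ll\frac rT,\qquad\mathbb D(\boldsymbol t\Vert\boldsymbol p)\ll\frac rT+\frac{D\log T}{T^3}\ll\frac rT.$$

Since $r/T\ll T^{\delta-1}$, the proposition follows. ∎

### E. Proof of Proposition 3

Suppose $e^{\rm vd}(n,\beta,\infty)<\varepsilon\le1/(100n)$. As in Appendix B, $T\ge1$. For $u\in[\frac13,\frac12]$, take the target with $t_1=u/n$ and all other entries equal. An approximation within $\varepsilon$ has $p_1\ge1/(4n)$, all entries at most $0.9$, and $1<p_j/p_1\le6$ for $j\ge2$. So Lemma 1 applies with $L=\lfloor T\log4n\rfloor$, and each strip contains $O(\log n)$ conjugates.

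By (2), $1/\beta$ is not a conjugate of $\beta$. Smyth's theorem [18] states that such an algebraic integer $\beta>1$ has $\mathrm M(\beta)\ge1.32$. Each conjugate has $\log|\alpha|\le1/T$, so the set $\mathcal Z$ of conjugates with $|\alpha|\ge1$ has at least $T/4$ elements.

Put $W_k=\sum_{\alpha\in\mathcal Z}\alpha^k$. Multiplying (2) by $\alpha^{c_1}$ and summing over $\mathcal Z$ gives

$$|\mathcal Z|+\sum_{j\ge2}W_{c_1-c_j}=W_{c_1}.$$

Either $|W_{c_1}|\ge T/8$, or $|W_{c_1-c_j}|\ge T/(8n)$ for some $j$. In both cases the index $k\in[1,L]$ in question satisfies $|W_k|\beta^{-k}\ge T/(48n)$. Applying (3) on $O(\log n)$ windows yields

$$\sum_{k=1}^L|W_k|^2\beta^{-2k}\ll T^2\log^3n.$$

So there are $O(n^2\log^3n)$ such indices.

For the index attached to $u$, either $u/n$ is within $\varepsilon$ of $\beta^{-k}$, or $u(n-1)/(n-u)$ is within $O(n\varepsilon)$ of $\beta^{-k}$. Each index thus serves a set of $u$ of measure $O(n\varepsilon)$. Covering $[\frac13,\frac12]$ requires $\varepsilon\gg(n\log n)^{-3}$.

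Pinsker's inequality gives $e^{\rm id}\gg(n\log n)^{-6}$. The polynomial upper bounds follow from Proposition 2 with $\delta=1/20$ and $T=\lfloor n^{1/C}\rfloor$. ∎
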